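# EXACT ORDERS OF GENERAL MULTIPLE SIGMOID NEURAL NETWORK APPROXIMATION FOR EVERY $C^2$ FUNCTION ON A BOX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find the exact order of the uniform error of the multivariate normalized neural network operators $A_n$ on a box of $\mathbb R^N$, for each individual complex valued $C^2$ function. Every coordinate has its own general sigmoid (odd, $C^2$, strictly increasing, strictly concave on $[0,\infty)$), and no decay rate or moment condition is assumed. The order is a sum of boundary terms, lattice terms and truncated second moments. The two-sided estimate holds for all large $n$, with constants and threshold depending on the function, the sigmoids and the box. It extends to the iterated operators $A_n^r$, uniformly in the depth $r$. We also obtain a second order expansion whose remainder is sharp on smoothness classes, the exact worst-case order for every concave modulus of continuity, and the saturation order in each variable.

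## 1. INTRODUCTION

Rates of convergence for neural network operators go back to Anastassiou [2] and, for the logistic sigmoid, to Chen and Cao [5]. Costarelli and Spigler [8] treated a class of sigmoids subject to a decay condition.

Our starting point is [3], where Anastassiou studies the operators $A_n$ induced by arbitrary general sigmoids $h_1,\dots,h_N$. For a nonconstant $C^2$ function and $0<\beta<1$, his Theorems 3.1 and 3.2 give upper bounds of the order
$$n^{-\beta}+\max_i\big(1-h_i(n^{1-\beta}-2)\big). \tag{1}$$
His Theorem 3.3 gives $r$ times this bound for $A_n^r$.

Under the same hypotheses we prove that, for all large $n$,
$$\|A_nf-f\|_\infty\asymp\sum_{i\in\Gamma(f)}\frac1n\int_0^n s\,h_i'(s)\,ds+\sum_{i\in J(f)}\Big(\frac{\kappa_i}{n}+\frac1{n^2}\int_0^n s^2h_i'(s)\,ds\Big), \tag{2}$$
with constants depending on $f$, the sigmoids and the box. The set $J(f)$ lists the variables on which $f$ depends. The set $\Gamma(f)$ lists those $i$ for which $\partial f/\partial x_i$ does not vanish identically on the two faces orthogonal to the $i$th axis. The number $\kappa_i\ge0$ is an explicit constant of $h_i$.

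For the arctangent, for instance, (1) gives at best $n^{-1/2}$. By (2), the order for a nonconstant $f$ is $n^{-1}\log n$ if $\Gamma(f)\neq\emptyset$, and $n^{-1}$ otherwise.

The closest earlier work is the following. Coroianu, Costarelli and Kadak [7] bound the error from above by a modulus of continuity whose argument reflects the asymptotic behaviour of the sigmoid. Coroianu and Costarelli [6] study the best order of approximation, characterize Lipschitz classes, and make a conjecture about the saturation order. Voronovskaja formulas based on moments of the density appear in [4], [9]. Acu and Raşa [1] describe the iterates, for compactly supported densities, by reversible Markov chains. To our knowledge, the order for each individual $C^2$ function and an arbitrary general sigmoid was not known, even for $N=1$.

Several classical ideas enter the proofs: Pruitt's use of truncated moments for random walks [12], comparison of Dirichlet forms [10], the Strang–Fix conditions [13], and Fejér's detection of jumps from Fourier coefficients [11]. We prove the versions that we need.

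## 2. BASICS

### 2.1. General neural network background

A *general sigmoid* is an odd, strictly increasing function $h\in C^2(\mathbb R)$ that is strictly concave on $[0,\infty)$ and has $h(+\infty)=1$. Then $p:=h'/2$ is a positive even probability density, decreasing on $[0,\infty)$. Put
$$\psi(x):=\tfrac14\big(h(x+1)-h(x-1)\big)=\tfrac12\int_{x-1}^{x+1}p(s)\,ds .$$

Let $\ell:=b-a>0$, and assume throughout that $n\ell\ge8$. The *nodes* are the points $k/n\in[a,b]$ with $k\in\mathbb Z$, and $x_0:=\lceil na\rceil/n$ is the first node. For $x\in[a,b]$ set
$$S_n(x):=\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}\psi(nx-k),\qquad B_ng(x):=\frac1{S_n(x)}\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}g\Big(\frac kn\Big)\psi(nx-k).$$
By [3, Section 2.1], $\psi$ is positive, even and decreasing on $[0,\infty)$, and
$$\sum_{k\in\mathbb Z}\psi(x-k)=1,\qquad \psi(1)\le S_n(x)\le1. \tag{3}$$
The operator $B_n$ is positive, preserves constants, and uses only the values at the nodes.

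Now let $Q=\prod_{i=1}^N[a_i,b_i]$, and let $h_1,\dots,h_N$ be general sigmoids. A subscript $i$ marks an object built from $h_i$ and $[a_i,b_i]$, and $B_{i,n}$ acts on the $i$th variable. The operator of [3] is the product of commuting contractions
$$A_n=B_{1,n}\cdots B_{N,n}.$$
We write $\|\cdot\|$ for the supremum norm. Telescoping gives
$$\|A_n^rf-f\|\le\sum_{i=1}^N\|B_{i,n}^rf-f\|. \tag{4}$$

### 2.2. The scales of a general sigmoid

In the rest of Section 2, the letters $c,C$ denote positive constants that depend only on $h$ and $\ell$.

**Definition 2.1.** Let $U(R):=\int_0^Rs^2h'(s)\,ds$ and
$$M(n):=\frac1n\int_0^ns\,h'(s)\,ds,\qquad V(n):=\frac{U(n)}{n^2},$$
$$P(u):=\int_0^u\Big(\sum_{j\in\mathbb Z}p(s-j)-1\Big)ds,\qquad \kappa:=\max_u|P(u)|.$$
For $0<t\le1$ and $r\in\mathbb N$ let
$$v_n(t):=\int_0^n\min\Big\{1,\frac{s^2}{n^2t^2}\Big\}h'(s)\,ds,\qquad M(n,r):=\int_0^1\min\{1,rv_n(t)\}\,dt .$$

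**Remark.** The series defining $P$ converges locally uniformly. Thus $P$ is $C^1$ and $1$-periodic, it vanishes on $\mathbb Z$, and $\kappa\le1$. Moreover, $\kappa=0$ exactly when $\hat p(m):=\int p(s)e^{-2\pi\mathrm ims}ds$ vanishes for all integers $m\ne0$.

By dominated convergence, $V(n)\le M(n)\to0$. The function $v_n$ is continuous, nonincreasing and less than $1$. It satisfies
$$v_n(1)=V(n),\qquad \frac{U(nt)}{(nt)^2}\le v_n(t)\le\frac{V(n)}{t^2},\qquad v_n(t)\ge U(1)\ \text{ if }t\le\frac1n. \tag{5}$$
Direct integration gives
$$\min\{1,|z|\}\le\int_0^1\min\{1,z^2/t^2\}\,dt\le2|z|, \tag{6}$$
and hence
$$M(n)\le M(n,1)\le2M(n). \tag{7}$$

We first compare sums with integrals.

**Lemma 2.1.** *Let $\phi\ge0$ be nondecreasing on $[0,\infty)$, with $\phi(\lambda s)\le2\lambda^3\phi(s)$ for $\lambda\ge1$. Then, for $x\in[a,b]$,*
$$\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}\phi(|k-nx|)\,\psi(k-nx)\le C\int_0^n\phi h', \tag{8}$$
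$$\sum_{1\le k\le n\ell/4}\phi(k)\psi(k)\ge c\int_0^n\phi h'. \tag{9}$$

*Proof.* Since $h'$ decreases, a substitution gives $\int_0^{\lambda R}\phi h'\le2\lambda^4\int_0^R\phi h'$ for $\lambda\ge1$. So the integrals over $[0,n]$, $[0,n\ell]$ and $[0,n\ell/8]$ are comparable.

If $\sigma=|k-nx|\ge3$, then $\psi(\sigma)\le p(\sigma-1)$, and $\sigma\le3s$ for $s\in[\sigma-2,\sigma-1]$. Hence $\phi(\sigma)\psi(\sigma)\le27\int_{\sigma-2}^{\sigma-1}\phi h'$, and these terms total at most $54\int_0^{n\ell}\phi h'$. By (3), the other terms total at most $\phi(3)\le C\phi(1/2)\le C\int_{1/2}^1\phi h'$. This proves (8).

For (9), use $\phi(k)\psi(k)\ge\frac14\int_{k-1}^k\phi h'$ and $\lfloor n\ell/4\rfloor\ge n\ell/8$. $\square$

The first moment of $\psi$ need not converge absolutely. Its symmetric truncations are nevertheless close to $P$.

**Lemma 2.2.** *Let $D_R(u):=\sum_{|k-u|\le R}(k-u)\psi(k-u)$. For $u\in\mathbb R$ and $R\ge0$,*
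$$R\,|D_R(u)-P(u)|\le C\,U(\max\{R,1\}). \tag{10}$$

*Proof.* For $R\le8$ use $|D_R|\le8$ and $|P|\le1$. Let $R>8$. By periodicity we may take $|u|\le1/2$. Put $K=\lfloor R-1/2\rfloor$, so that $K-1/2\ge R/2$, and let
$$F(u):=\sum_{|k|\le K}(k-u)\psi(u-k).$$
The difference $D_R(u)-F(u)$ has at most two terms, each of modulus at most $Rp(R/2)$.

We have $\psi'(u-k)=\frac12\big(p(u-k+1)-p(u-k-1)\big)$. In the sum $\sum_{|k|\le K}(k-u)\psi'(u-k)$, the coefficient of $p(u-j)$ is therefore $1$ for $|j|<K$, and $O(R)$ for $|j|\in\{K,K+1\}$. Hence
$$F'(u)=\sum_{|j|\le K}(p-\psi)(u-j)+O\big(Rp(R/2)\big).$$

By (3), $P'(u)$ is the same sum taken over all $j\in\mathbb Z$. For $\sigma\ge1$, both $p(\sigma)$ and $\psi(\sigma)$ lie between $p(\sigma+1)$ and $p(\sigma-1)$. By telescoping, the terms with $|j|>K$ contribute at most $4p(R/2)$.

Since $F(0)=P(0)=0$, we get $|D_R-P|\le CRp(R/2)$. Finally, $U(R)\ge R^3p(R/2)/12$. $\square$

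### 2.3. Univariate estimates

Put $q_n(x):=P(nx)/(nS_n(x))$. This function vanishes at the nodes, and $\|q_n\|\le C\kappa/n$.

**Lemma 2.3.** *Let $g\in C^2([a,b],\mathbb C)$ with $g'(a)=g'(b)=0$. For $1/n\le t\le1$ and $r\in\mathbb N$,*
$$\|B_n^rg-g-q_ng'\|\le C\,r\,v_n(t)\big(\|g\|+t^2\|g''\|\big). \tag{11}$$

*Proof.* Fix $x$, and put $G=\|g\|+t^2\|g''\|$, $d=\min\{x-a,b-x\}$ and $\rho=\min\{d,t\}$. The boundary condition gives $|g'(x)|\le d\|g''\|$. If $d\ge t$, Taylor's formula for $g(x+t)$ gives $t|g'(x)|\le2G$. In all cases, therefore, $|g'(x)|\le2\rho G/t^2$.

For $x+z\in[a,b]$ we have
$$\big|g(x+z)-g(x)-g'(x)z\,\mathbf 1_{\{|z|\le\rho\}}\big|\le2G\min\{1,z^2/t^2\}.$$
For $|z|\le\rho$ this is Taylor's formula. For $\rho<|z|\le t$ we have $\rho=d$, so that in addition $|g'(x)z|\le\|g''\|z^2$. For $|z|>t$ the left side is at most $2\|g\|$.

Every $k/n$ with $|k-nx|\le n\rho$ is a node. So (3) and (8) give
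$$\Big|B_ng(x)-g(x)-\frac{g'(x)D_{n\rho}(nx)}{nS_n(x)}\Big|\le CGv_n(t).$$
By (10) and (5),
$$\frac{|g'(x)|}n\,|D_{n\rho}(nx)-P(nx)|\le\frac{2G}{(nt)^2}\,C\,U(nt)\le CGv_n(t).$$
This proves (11) for $r=1$. In particular, $|B_ng-g|\le CGv_n(t)$ at the nodes. The general case follows from $B_n^rg-B_ng=\sum_{j=1}^{r-1}B_n^j(B_ng-g)$, since the right side involves only the values of $B_ng-g$ at the nodes. $\square$

Next we measure the spread of $r$ layers, through
$$\Phi(x,t):=B_n^r\big(\min\{1,(\cdot-x)^2/t^2\}\big)(x).$$

**Lemma 2.4.** *For $x\in[a,b]$, $0<t\le1$ and $r\in\mathbb N$,*
$$\Phi(x,t)\le C\min\{1,rv_n(t)\}. \tag{12}$$
*There is $n_0=n_0(h,\ell)$ such that, for $n\ge n_0$, also*
$$\Phi(x_0,t)\ge c\min\{1,rv_n(t)\}. \tag{13}$$

*Proof.* Fix a nondecreasing $\theta\in C^2[0,\infty)$ with $\theta(s)=s^2$ on $[0,1/2]$ and $\theta=1$ on $[1,\infty)$. Define $g_{x,t}(x)=0$ and
$$g_{x,t}(y):=\frac{L^2}{t^2}\,\theta\Big(\frac{|y-x|}L\Big),\qquad L=\begin{cases}\min\{t,b-x\},&y>x,\\ \min\{t,x-a\},&y<x.\end{cases}$$
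This function is $C^2$ on $[a,b]$, and its derivative vanishes at $a$, $x$ and $b$. It satisfies $\|g_{x,t}\|+t^2\|g_{x,t}''\|\le C$, and it is comparable to $\min\{1,(y-x)^2/t^2\}$ with absolute constants. Since $\Phi\le1$, (12) follows from (11) when $t\ge1/n$, and from (5) when $t<1/n$.

For (13), let $t_0=\min\{1,\ell/4\}$, let $1/n\le t\le t_0$, and put $g=g_{x_0,t}$. Then $g(y)=\theta((y-x_0)/t)$ on $[x_0,b]$. Take a node $y\le x_0+t/4$, and write $z=k/n$ with $k\ge1$. We group the terms of $S_n(y)(B_ng-g)(y)$ as follows.

- If $z\le y-x_0$, the two nodes $y\pm z$ contribute $2\psi(k)z^2/t^2$ together.
- If $y-x_0<z\le b-y$, only $y+z$ is a node. It contributes at least $\psi(k)\min\{z,t/4\}^2/t^2$.

Since $b-y\ge\ell/4$, (9) gives $(B_ng-g)(y)\ge c_1v_n(t)$. At the remaining nodes $g\ge1/16$, and $B_ng-g\ge-Cv_n(t)$ by (11). Hence, at all nodes,
$$B_ng-g\ge v_n(t)\,(c_1-C_1g),$$
and we may enlarge $C_1$ so that $C_1U(1)\ge1$.

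By (5), for $n\ge n_0$ we have $C_1v_n(t_0)\le1\le C_1v_n(1/n)$. Choose $t_1\in[1/n,t_0]$ with $C_1v_n(t_1)=1$. For $t\in[t_1,t_0]$, the numbers $e_j=B_n^jg(x_0)$ satisfy $e_0=0$ and
$$e_{j+1}\ge\big(1-C_1v_n(t)\big)e_j+c_1v_n(t),\qquad 1-C_1v_n(t)\ge0 .$$
Therefore
$$e_r\ge\frac{c_1}{C_1}\Big(1-\big(1-C_1v_n(t)\big)^r\Big)\ge c\min\{1,rv_n(t)\},$$
which is (13) for these $t$. For $t<t_1$ use $\Phi(x_0,t)\ge\Phi(x_0,t_1)\ge c$. For $t>t_0$ use $\Phi(x_0,t)\ge t_0^2\Phi(x_0,t_0)$ and $v_n(t)\le v_n(t_0)$. $\square$

We can now remove the boundary condition.

**Lemma 2.5.** *Let $g\in C^2([a,b],\mathbb C)$, $\gamma=\max\{|g'(a)|,|g'(b)|\}$ and $r\in\mathbb N$. Then*
$$\|B_n^rg-g\|\le C\Big(\gamma M(n,r)+\|g'\|\frac\kappa n+\|g''\|\min\{1,rV(n)\}\Big). \tag{14}$$
*If $\eta>0$ and $x\in[a+\eta,b-\eta]$, then, with $C_\eta$ depending also on $\eta$,*
$$|B_n^rg(x)-g(x)-q_n(x)g'(x)|\le C_\eta\big(\|g'\|+\|g''\|\big)\,rV(n). \tag{15}$$
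*If $n\ge n_0$, then*
$$|B_n^rg(x_0)-g(x_0)|\ge c\,|g'(x_0)|\,M(n,r)-C\|g''\|\,rV(n). \tag{16}$$

*Proof.* Let $w$ be the polynomial of degree at most two with $w(a)=g(a)$, $w'(a)=g'(a)$ and $w'(b)=g'(b)$. Then $\|w'\|=\gamma$, so (6) and (12) give $\|B_n^rw-w\|\le C\gamma M(n,r)$. The function $g_0=g-w$ satisfies
$$\|g_0\|\le\ell^2\|g''\|,\qquad \|g_0'\|\le2\|g'\|,\qquad \|g_0''\|\le2\|g''\|.$$
If $rV(n)\le1$, apply (11) to $g_0$ with $t=1$. Otherwise use $\|B_n^rg_0-g_0\|\le2\|g_0\|$. This proves (14).

For (15), subtract a constant so that $\|g\|\le\ell\|g'\|$. Take a smooth function $\chi$ that equals $1$ on $[a+\eta/2,b-\eta/2]$ and vanishes near $a$ and $b$. Apply (11) with $t=1$ to $\chi g$. The rest is covered by (12), because $|(1-\chi)g|(y)\le C_\eta\|g\|\min\{1,(y-x)^2\}$.

For (16), note that no node lies to the left of $x_0$. So (6) and (13) give $B_n^r(\cdot-x_0)(x_0)\ge cM(n,r)$, while (12) gives $B_n^r((\cdot-x_0)^2)(x_0)\le CrV(n)$. Now apply Taylor's formula at $x_0$. $\square$

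Give the node $y$ a probability weight $\mu(y)$ proportional to $S_n(y)$. This is the reversible measure that also appears in [1]. Let $\|\cdot\|_2$ be the norm of $L^2(\mu)$, and let $\Pi g$ be the $\mu$-mean of $g$.

**Lemma 2.6.** *The operator $B_n$ is a self-adjoint contraction of $L^2(\mu)$. If $\Pi g=0$, then $\|B_ng\|_2\le(1-cV(n))\|g\|_2$.*

*Proof.* Number the nodes $1,\dots,L$, and write $g_j,S_j$ for the values of $g,S_n$ there. The matrix $(\psi(j-k)/S_j)$ of $B_n$ is stochastic and self-adjoint in $L^2(\mu)$. Its diagonal entries are at least $\psi(0)$, so its spectrum lies in $[2\psi(0)-1,1]$. As $V(n)<1$, it suffices to prove
$$\mathcal E(g):=\sum_{j,k}\psi(j-k)|g_j-g_k|^2\ge cV(n)\sum_jS_j|g_j-\Pi g|^2, \tag{17}$$
because $\mathcal E(g)=2\sum_jS_j(g-B_ng)_j\overline{g_j}$.

Extend $g$ to $\mathbb Z/2L\mathbb Z$ by $g_{2L+1-j}=g_j$. The folding map onto $\{1,\dots,L\}$ is two-to-one and does not increase distances. Since $\psi$ decreases on $[0,\infty)$,
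$$\sum_{k=1}^{L-1}\psi(k)\sum_{j\in\mathbb Z/2L\mathbb Z}|g_{j+k}-g_j|^2\le4\mathcal E(g). \tag{18}$$

For $\pi/L\le\vartheta\le\pi$ and $1\le m<L$ we have
$$\sum_{k=1}^m(1-\cos k\vartheta)\ge\frac1{2L^2}\sum_{k=1}^mk^2.$$
Indeed, if $m\vartheta\le\pi$, then $1-\cos k\vartheta\ge2k^2\vartheta^2/\pi^2$ for each $k\le m$. If $m\vartheta>\pi$, then $\sum_{k=1}^m\cos k\vartheta\le1/(2\sin(\vartheta/2))<m/2$. Summation by parts and (9) now give
$$\sum_{k=1}^{L-1}\psi(k)(1-\cos k\vartheta)\ge\frac1{2L^2}\sum_{k=1}^{L-1}k^2\psi(k)\ge cV(n).$$

By Parseval's identity, the left side of (18) is at least $cV(n)\sum_{j=1}^L|g_j-g_*|^2$, where $g_*$ is the arithmetic mean. Since $S_j\le1$ and $\Pi g$ is the best constant approximation in $L^2(\mu)$, (17) follows. $\square$

The last lemma is needed only for saturation.

**Lemma 2.7.** *Suppose that $\kappa>0$ and $nV(n)\to0$. Let $F,G_n\in C([a,b],\mathbb C)$ satisfy $\|G_n-F\|\to0$ and $\|B_nG_n-F\|=o(1/n)$. Then $F$ is constant.*

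*Proof.* Choose an integer $m\ge1$ with $\hat p(m)\ne0$. Let $\chi\in C_c^\infty(a,b)$, extended by zero, and put
$$\zeta_\nu:=\int\chi(x)F(x)e^{-2\pi\mathrm im\nu x}dx,\qquad \nu\in\mathbb Z.$$

With $k_1=\lceil na\rceil$ and $k_2=\lfloor nb\rfloor$, telescoping gives
$$4S_n(x)=h(nx-k_1+1)+h(nx-k_1)-h(nx-k_2)-h(nx-k_2-1).$$
Fix a compact subinterval of $(a,b)$ containing $\operatorname{supp}\chi$. On it $S_n\to1$, and for some $\eta\in(0,1]$ and all large $n$,
$$|S_n'|\le nh'(\eta n)\le3\eta^{-3}V(n)=o(1/n).$$
So there are constants $s_n\to1$ such that, uniformly on $\operatorname{supp}\chi$,
$$s_nF(x)=\sum_{k=k_1}^{k_2}G_n(k/n)\psi(nx-k)+o(1/n). \tag{19}$$

Let $e(s)=e^{-2\pi\mathrm ims}$, $w=\frac{1-e}{4\pi\mathrm im}\mathbf 1_{[-1,1]}$ and $\Psi=(pe)*w$. Then $\Psi\in L^1(\mathbb R)$, $\Psi'=\psi e$ and $\int\Psi=\hat p(m)/(2\pi\mathrm im)$. Integration by parts gives, uniformly in $k$,
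$$\int\chi(x)\psi(nx-k)e(nx)\,dx=-\frac1{n^2}\int\chi'\Big(\frac{k+s}n\Big)\Psi(s)\,ds=-\frac1{n^2}\Big(\frac{\hat p(m)}{2\pi\mathrm im}\chi'\Big(\frac kn\Big)+o(1)\Big).$$
Together with (19), this shows that, as $\nu\to+\infty$,
$$\nu\zeta_\nu\to\zeta:=-\frac{\hat p(m)}{2\pi\mathrm im}\int F\chi'.$$
Replacing $m$ by $-m$ gives the same limit as $\nu\to-\infty$.

The $\zeta_\nu$ are the Fourier coefficients of the continuous $1$-periodic function $H(u)=m^{-1}\sum_{l\in\mathbb Z}(\chi F)((u+l)/m)$. Its Fejér means $\sigma_LH$ therefore satisfy
$$\frac{(\sigma_LH)'(0)}{2\pi\mathrm iL}=\frac1L\sum_{|\nu|<L}\Big(1-\frac{|\nu|}L\Big)\nu\zeta_\nu\longrightarrow\zeta .$$
As a functional of $H$, the left side has norm at most $1$ by Bernstein's inequality. It tends to $0$ on trigonometric polynomials, hence on all continuous periodic functions. Thus $\zeta=0$. So $\int F\chi'=0$ for every $\chi$, and $F$ is constant. $\square$

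## 3. MAIN RESULTS

Throughout, $h_1,\dots,h_N$ are arbitrary general sigmoids and $n(b_i-a_i)\ge8$ for all $i$. The constants $c_i,C_i>0$ depend only on $h_i$ and $b_i-a_i$. The constants $c_f,C_f,n_f>0$ depend only on $f$, $Q$ and the sigmoids. In particular, none of them depends on $n$ or $r$.

For continuous $f$, let $J(f)$ be the set of $i$ such that $f$ depends on $x_i$. Let $\omega_1(f,t)$ be the modulus of continuity of $f$ with respect to the maximum norm. A *concave modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

For $f\in C^2(Q,\mathbb C)$, with partial derivatives $f_\alpha$, put
$$\gamma_i(f):=\max\{|\partial_if(x)|:x\in Q,\ x_i\in\{a_i,b_i\}\},\qquad\Gamma(f):=\{i:\gamma_i(f)>0\},$$
$$\omega_f(t):=\max_{|\alpha|=2}\omega_1(f_\alpha,t),\qquad \Sigma_l(x):=\sum_{|\alpha|=l}\frac{f_\alpha(x)}{\alpha!}A_n\big((\cdot-x)^\alpha\big)(x),\quad l=1,2 .$$

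We begin with a single application of $A_n$.

**Theorem 3.1.** *Let $f\in C^2(Q,\mathbb C)$.*

*(i) For all $x\in Q$,*
$$|A_nf(x)-f(x)-\Sigma_1(x)-\Sigma_2(x)|\le N^2\sum_{i=1}^N\frac{C_i}{n^2}\int_0^ns^2\,\omega_f\Big(\frac sn\Big)h_i'(s)\,ds. \tag{20}$$

*(ii) The order in (20) is sharp in the following sense. For each concave modulus $\omega$ and each $i$ and $n$, there are $g\in C^2(Q)$ with $\omega_g\le\omega$ and a point $x\in Q$, at which all first and second derivatives of $g$ vanish, such that*
$$|A_ng(x)-g(x)|\ge\frac{c_i}{n^2}\int_0^ns^2\,\omega\Big(\frac sn\Big)h_i'(s)\,ds .$$

*(iii) We have*
$$\|A_nf-f\|\le\sum_{i=1}^NC_i\Big(\gamma_i(f)M_i(n)+\|\partial_if\|\frac{\kappa_i}n+\|\partial_i^2f\|V_i(n)\Big).$$

*(iv) For all $n\ge n_f$,*
$$c_f\,\mathcal R_n(f)\le\|A_nf-f\|\le C_f\,\mathcal R_n(f), \tag{21}$$
*where*
$$\mathcal R_n(f):=\sum_{i\in\Gamma(f)}M_i(n)+\sum_{i\in J(f)}\Big(\frac{\kappa_i}n+V_i(n)\Big).$$

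*Proof.* (i) The second order Taylor remainder of $f(x+z)$ is at most
$$\frac{N^2}2\|z\|_\infty^2\,\omega_f(\|z\|_\infty)\le\frac{N^2}2\sum_iz_i^2\,\omega_f(|z_i|).$$
Apply $A_n$, and use (3) and (8) with $\phi(s)=s^2\omega_f(s/n)$. This is allowed because $\omega_f(\lambda t)\le2\lambda\omega_f(t)$ for $\lambda\ge1$.

(ii) Take any $x$ whose $i$th coordinate is the first node of $[a_i,b_i]$. With $z=|y_i-x_i|$, put $g(y)=\int_0^z(z-s)\omega(s)\,ds$. Then $\partial_i^2g(y)=\omega(z)$, so $\omega_g\le\omega$. Concavity gives $g(y)\ge z^2\omega(z)/6$. Now use (9).

(iii), (iv) By (7), these are the case $r=1$ of Theorem 3.2, which is proved below. $\square$

**Remark.** Splitting the integral at $n^{1-\beta}$ gives $V_i(n)\le M_i(n)\le n^{-\beta}+1-h_i(n^{1-\beta})$. So $\mathcal R_n(f)$ never exceeds a constant multiple of (1). Also, the factor $\prod_i\psi_i(1)^{-1}>4^N$ of [3] is absent from (i) and (iii).

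Part (i) of Theorems 3.1 and 3.2 in [3] estimates
$$T_n=A_nf-f-\lambda_1\Sigma_1-\lambda_2\Sigma_2,$$
where $(\lambda_1,\lambda_2)$ is $(\sin1,4\sin^2\frac12)$ or $(\sinh1,4\sinh^2\frac12)$. By Taylor's formula and (8), both $A_nf-f-\Sigma_1$ and $\Sigma_2$ are $O(\sum_{i\in J(f)}V_i(n))$. Hence, uniformly on $Q$,
$$T_n=(1-\lambda_1)(A_nf-f)+O\Big(\sum_{i\in J(f)}V_i(n)\Big).$$
Thus the trigonometric and hyperbolic remainders are also $O(\mathcal R_n(f))$.

We turn to the iterated operators.

**Theorem 3.2.** *Let $f\in C^2(Q,\mathbb C)$.*

*(i) For all $r\in\mathbb N$,*
$$\|A_n^rf-f\|\le\sum_{i=1}^NC_i\Big(\gamma_i(f)M_i(n,r)+\|\partial_if\|\frac{\kappa_i}n+\|\partial_i^2f\|\min\{1,rV_i(n)\}\Big).$$

*(ii) For all $n\ge n_f$ and all $r\in\mathbb N$,*
$$c_f\,\mathcal R_{n,r}(f)\le\|A_n^rf-f\|\le C_f\,\mathcal R_{n,r}(f), \tag{22}$$
*where*
$$\mathcal R_{n,r}(f):=\sum_{i\in\Gamma(f)}M_i(n,r)+\sum_{i\in J(f)}\Big(\frac{\kappa_i}n+\min\{1,rV_i(n)\}\Big).$$

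*Proof.* Part (i) follows from (4) and (14), and it contains the upper bound in (22). For the lower bound, let $E=\|A_n^rf-f\|$. We bound each term of $\mathcal R_{n,r}(f)$ by $C_fE$.

*Step 1: the second moments.* This step uses only the continuity of $f$. Give the grid of nodes the product measure $\mu_1\otimes\dots\otimes\mu_N$, and let $i\in J(f)$. The mean $\Pi_i$ in the $i$th variable is an orthogonal projection that commutes with $A_n$. For $u=f-\Pi_if$, Lemma 2.6 gives
$$E\ge\|f-A_n^rf\|_2\ge\|u-A_n^ru\|_2\ge\big(1-(1-c_iV_i(n))^r\big)\|u\|_2 .$$

Write $x'$ for the variables other than $x_i$. Then $2\|u\|_2^2$ is the weighted mean of $|f(x',y)-f(x',y')|^2$ over all nodes $x',y,y'$. By (3), each $\mu_j$ is at least $\psi_j(1)$ times the uniform distribution on its nodes. The corresponding unweighted means are Riemann sums, and their limit is positive because $i\in J(f)$. Therefore
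$$E\ge c_f\min\{1,rV_i(n)\}\qquad(i\in J(f),\ n\ge n_f,\ r\in\mathbb N). \tag{23}$$

If $rV_j(n)>1$ for some $j\in J(f)$, we are done, since $\mathcal R_{n,r}(f)\le3N$. So we may assume from now on that
$$W:=\sum_{j\in J(f)}rV_j(n)\le C_fE. \tag{24}$$

*Step 2: isolating one variable.* Fix $i$ and $\eta>0$; below, $\eta$ will depend only on $f$ and $Q$. Call $x\in Q$ *suitable* if, for every $j\ne i$, the coordinate $x_j$ is a node in $[a_j+\eta,b_j-\eta]$. Telescoping gives
$$A_n^r-B_{i,n}^r=\sum_{j\ne i}\Lambda_j\,(B_{j,n}^r-I),$$
where $\Lambda_j$ is a product of operators $B_{l,n}^r$ with $l\ne j$. Evaluated at $x$, the operator $\Lambda_j$ averages over points whose $j$th coordinate is $x_j$.

If $x$ is suitable, then $q_{j,n}(x_j)=0$. By (15), at all those points $|(B_{j,n}^r-I)f|\le C_f\,rV_j(n)$. Also $(B_{j,n}^r-I)f=0$ when $j\notin J(f)$. Hence, for suitable $x$,
$$|B_{i,n}^rf(x)-f(x)|\le E+C_fW\le C_fE. \tag{25}$$

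*Step 3: the lattice terms.* Let $i\in J(f)$. There is a closed cube in the interior of $Q$ on which $|\partial_if|\ge\delta>0$. Let $\eta$ be its distance from $\partial Q$. For large $n$, the cube contains a suitable point $x$ with $|P_i(nx_i)|=\kappa_i$. There $|q_{i,n}(x_i)|\ge\kappa_i/n$. By (15), (24) and (25),
$$\delta\,\frac{\kappa_i}n\le|B_{i,n}^rf(x)-f(x)|+C_fW\le C_fE.$$

*Step 4: the boundary terms.* Let $i\in\Gamma(f)\subseteq J(f)$. The reflection $x_i\mapsto-x_i$ takes our operators to those of the reflected box. So we may assume that $\partial_if\not\equiv0$ on the face $x_i=a_i$.

By continuity, $|\partial_if|\ge\delta>0$ in a neighbourhood in $Q$ of some point of the relative interior of this face. For a small fixed $\eta$ and large $n$, that neighbourhood contains a suitable point $x$ with $x_i=\lceil na_i\rceil/n$. By (16), (24) and (25),
$$c_i\,\delta\,M_i(n,r)\le|B_{i,n}^rf(x)-f(x)|+C_fW\le C_fE.$$

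None of the restrictions on $n$ involves $r$. This proves (22). $\square$

Finally we treat functions that are merely continuous.

**Theorem 3.3.** *(i) For all sufficiently large $n$, all $r\in\mathbb N$ and every concave modulus $\omega$,*
$$\sup_{\omega_1(f,\cdot)\le\omega}\|A_n^rf-f\|\asymp\sum_{i=1}^N\int_0^1\min\{1,rv_{i,n}(t)\}\,d\omega(t).$$
*The constants and the threshold for $n$ depend only on $Q$ and the sigmoids.*

*(ii) The saturation order in the variable $x_i$ is $\kappa_i/n+V_i(n)$. That is, if $f\in C(Q,\mathbb C)$ and*
$$\|A_nf-f\|=o\Big(\frac{\kappa_i}n+V_i(n)\Big),\qquad n\to\infty, \tag{26}$$
*then $f$ does not depend on $x_i$, while the error for $\cos\frac{\pi(x_i-a_i)}{b_i-a_i}$ has exactly the order $\kappa_i/n+V_i(n)$.*

*(iii) A nonconstant continuous $f$ with $\|A_nf-f\|=o(1/n)$ exists if and only if, for some $i$, both $\kappa_i=0$ and $\int_0^ns^2h_i'(s)\,ds=o(n)$.*

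*Proof.* (i) By concavity, $\omega'(t)\le\omega(z)/z$ for almost every $t>z>0$. Hence
$$\frac{\omega(z)}{\max\{1,z\}}\le\int_0^1\min\{1,z^2/t^2\}\,d\omega(t)\le2\omega(z).$$
The upper bound now follows from (4) and (12). For the lower bound, apply (13) to the functions $f(y)=\omega(|y_i-\lceil na_i\rceil/n|)$, $i=1,\dots,N$, and take the largest of the resulting bounds.

(ii) Suppose that (26) holds and $i\in J(f)$. By (23), $V_i(n)=o(\kappa_i/n+V_i(n))$. This forces $\kappa_i>0$ and $V_i(n)=o(1/n)$, and so $\|A_nf-f\|=o(1/n)$.

Fix the other variables $x'$, and put
$$F=f(x',\cdot),\qquad G_n=\Big(\prod_{j\ne i}B_{j,n}f\Big)(x',\cdot).$$
Then $G_n\to F$ uniformly, by (12), (5) and the uniform continuity of $f$. Also $\|B_{i,n}G_n-F\|=o(1/n)$. By Lemma 2.7, $F$ is constant for every $x'$, which contradicts $i\in J(f)$.

The cosine has $J=\{i\}$ and $\Gamma=\emptyset$, so (21) gives its order.

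(iii) If such an $f$ exists, take $i\in J(f)$. Then (23) gives $V_i(n)=o(1/n)$, and (ii) gives $\kappa_i=0$. For the converse, use the cosine. $\square$

**Remark (examples).** Let all $h_i$ equal $h$, with $h'(s)\asymp s^{-1-\tau}$ as $s\to\infty$. By (21), every nonconstant $f\in C^2(Q,\mathbb C)$ has the following exact order.

| | $\Gamma(f)\ne\emptyset$ | $\Gamma(f)=\emptyset,\ \kappa>0$ | $\Gamma(f)=\emptyset,\ \kappa=0$ |
|---|---|---|---|
| $0<\tau<1$ | $n^{-\tau}$ | $n^{-\tau}$ | $n^{-\tau}$ |
| $\tau=1$ | $n^{-1}\log n$ | $n^{-1}$ | $n^{-1}$ |
| $1<\tau<2$ | $n^{-1}$ | $n^{-1}$ | $n^{-\tau}$ |
| $\tau=2$ | $n^{-1}$ | $n^{-1}$ | $n^{-2}\log n$ |
| $\tau>2$ | $n^{-1}$ | $n^{-1}$ | $n^{-2}$ |

The last row holds whenever $\int_0^\infty s^2h'<\infty$. The best choice of $\beta$ in (1) gives only $n^{-\tau/(1+\tau)}$. For upper estimates of the kind in the first column, see [7].

Both cases of $\kappa$ occur for every $\tau$. If $h'$ is a multiple of $(1+s^2)^{-(1+\tau)/2}$, then $p$ is a mixture of centred Gaussians, so $\hat p>0$ and $\kappa>0$. On the other hand, the average $\tilde h(x)=\int_{x-1/2}^{x+1/2}h$, a construction used in [1], is again a general sigmoid with the same $\tau$. It has $\kappa=0$, because $\sum_j\tilde h'(s-j)=2$ by telescoping.

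The error can even be of smaller order than the tail $1-h(n)$. If $h(s)=1-1/\log s$ for large $s$, every nonconstant $C^2$ function has the exact order $(\log n)^{-2}$, whereas (1) is at least $1/\log n$.

For the iterates, take $0<\tau<2$. Then $v_n(t)\asymp\min\{1,(nt)^{-\tau}\}$. If $\Gamma(f)\ne\emptyset$ and $1\le r\le n^\tau$, (22) gives
$$\|A_n^rf-f\|\asymp\begin{cases}r\,n^{-\tau},&0<\tau<1,\\ (r/n)\log(en/r),&\tau=1,\\ r^{1/\tau}/n,&1<\tau<2.\end{cases}$$

## 4. CONCLUSION

For arbitrary general multiple sigmoids, we replaced the upper bounds of [3] by the exact order of the error of each $C^2$ function, for large $n$ and uniformly in the number of layers. The function influences this order only through the two index sets $J(f)$ and $\Gamma(f)$. We also found the saturation order in each variable, and the exact condition under which some nonconstant continuous function has error $o(1/n)$. We did not optimize the constants. Their asymptotic values, and a description of the saturation classes, remain to be studied.
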